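# Exact Step Sizes and Sparse Random Activations in Primal-Dual Splittings with a priori Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual method of Briceño-Arias, Deride, and Vega for monotone inclusions whose solution must be a common fixed point of finitely many randomly activated $\alpha$-averaged operators. We prove almost sure weak convergence after enlarging their step-size bound by an explicit factor $\Theta>1$. For $\alpha\le1/2$, which covers projections and resolvents, the new bound is necessary and sufficient: convergence holds even with equality, and beyond the bound the method can cycle in the plane. For projections, $\Theta=4/(3+(\tau/2\mu)^2)$, where $\tau$ is the primal step size and $\mu$ is the cocoercivity constant. Without a primal cocoercive term, we find the exact threshold for every $\alpha$. In addition, the activations may depend on the past and their probabilities may tend to zero.

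## 1 Introduction

The purpose of this paper is to find how large the step sizes can be, and how rarely the a priori information can be used, in the primal-dual method of [5]. That method solves a composite monotone inclusion involving a linear operator $L$, a $\mu$-cocoercive operator $C$, and a $\delta$-strongly monotone operator $D$. The primal solution must also be fixed by $\alpha$-averaged operators $T_1,\dots,T_m$. After each primal-dual step, one of these operators, or the identity, is drawn at random and applied to the primal variable.

Without a priori information the method is that of [11, 19], which extends [9]. The case of one operator applied at every iteration is treated in [6]. Almost sure weak convergence is proved in [5] when the step sizes $\tau$ and $\gamma$ satisfy
$$\|L\|^2<\Big(\frac1\gamma-\frac1{2\delta}\Big)\Big(\frac1\tau-\frac1{2\mu}\Big).\tag{1.1}$$
The draws in [5] are independent. Unless the a priori information is redundant, each operator must also have probability at least some $\zeta>0$ at some iteration in every window of a fixed length. Related stochastic fixed point methods [10, 16] use identically distributed draws.

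Larger steps are known when there are neither cocoercive terms nor a priori information. The critical case $\tau\gamma\|L\|^2=1$ is studied in [7, 11]. In convex optimization the sharp condition is $\tau\gamma\|L\|^2<4/3$ [2, 15], and [2, 18] also treat other extrapolation parameters. With a smooth term, enlarged regions for some other splittings appear in [12, 15], while [12] keeps the classical bound for the method of [11, 19]. None of these results allows the operators $T_i$.

We multiply the right-hand side of (1.1) by a factor $\Theta\in\,]1,4/3[$ depending on $\alpha$ and $\tau/\mu$. When $\alpha\le1/2$, we show that the resulting non-strict inequality characterizes convergence over all problems with the given constants. In particular, the factor $4/3$ is not admissible when projections are combined with a cocoercive term. When $C=0$, we obtain the exact threshold for every $\alpha$: it equals $4/3$ up to $\alpha=2/3$ and then decreases to $1$. In the remaining case, $\alpha>1/2$ with $C\neq0$, our bound improves (1.1) but we do not claim that it is optimal.

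We also remove the independence and the lower bound $\zeta$. In finite dimension it is enough, and in general necessary, that every operator be drawn infinitely often. In infinite dimension we add a comparison between the probabilities, which lets them vanish at different speeds.

Our starting estimate is the one in [5, 6]. The idea of passing the classical bound through inequalities between consecutive iterates comes from [2, 15]. Here consecutive iterates are moved by unrelated operators, so no such inequality is available for the activation step, and its effect has to be absorbed by those for the other operators. Our treatment of the activations combines Opial's argument [17] with the first-exit argument used for unrestricted products [1, 8, 14].

Section 2 contains the notation and two lemmas. The convergence theorem is proved in Section 3, and the optimality of the step sizes in Section 4. Section 5 concludes.

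## 2 Notation and Preliminaries

Let $\mathcal H$ and $\mathcal G$ be real separable Hilbert spaces. We write $\rightharpoonup$ for weak convergence, $J_A=(\mathrm{Id}+A)^{-1}$ for the resolvent, and $P_H$ for the projector onto a closed convex set $H$. Given $\alpha\in\,]0,1[$, we always set $\kappa=(1-\alpha)/\alpha$. An operator $T$ is $\alpha$-averaged if, for all $x,y$,
$$\|Tx-Ty\|^2\le\|x-y\|^2-\kappa\|(\mathrm{Id}-T)x-(\mathrm{Id}-T)y\|^2 .$$
An operator $C$ is $\mu$-cocoercive if $\langle Cx-Cy,x-y\rangle\ge\mu\|Cx-Cy\|^2$ for all $x,y$, that is, if $\mathrm{Id}-2\mu C$ is nonexpansive.

We use the following facts from [3]. Every monotone operator has a maximally monotone extension. Adding a continuous, everywhere defined monotone operator preserves maximal monotonicity. The graph of a maximally monotone operator is sequentially weak-strong closed, and this applies to $\mathrm{Id}-T$ when $T$ is nonexpansive. Finally, $D$ is maximally monotone and $\delta$-strongly monotone if and only if $D^{-1}$ is everywhere defined and $\delta$-cocoercive.

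Random variables are defined on $(\Omega,\mathcal X,\mathbb P)$. Our probabilistic tool is the conditional Borel–Cantelli lemma.

**Lemma 2.1** [13, Section 4.3]. *Let $(\mathcal Y_n)_{n\ge0}$ be a filtration and let $E_n\in\mathcal Y_n$ for $n\ge1$. Almost surely, infinitely many $E_n$ occur if and only if $\sum_n\mathbb P(E_n\mid\mathcal Y_{n-1})=+\infty$.*

For $\kappa>0$ and $h\in\,]0,1[$, define $\Theta(\kappa,h)\in\,]1,4/3[$ by
$$\frac1{\Theta(\kappa,h)}=\begin{cases}\dfrac34+\dfrac{h^2}{4\,(h+(1-h)\kappa)},&\kappa\ge1,\\[3mm]1-\dfrac{\kappa(1-h^2)}4,&\kappa<1.\end{cases}\tag{2.1}$$
Set $\sigma=1-h$. Given $s>0$ and $\nu\in\mathbb R$, consider the following quadratic forms in $(d,d_+,\psi,e,g)\in\mathcal H^5$:
$$\begin{aligned}
Q_0&=\nu\|d\|^2+(\sigma-\nu)\|d_+\|^2+h\|\psi\|^2+\kappa\|e\|^2+\|g\|^2/s-2\langle d,g\rangle,\\
Q_A&=\langle\sigma(d-d_+)+2h\psi-g,\;d_++e\rangle,\\
Q_C&=\|d+e\|^2-\|d_++e+2\psi\|^2 .
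\end{aligned}\tag{2.2}$$

**Lemma 2.2.** *Let $s=\sigma\Theta(\kappa,h)$. There exist $\nu\ge s$, $e_*\in\,]0,1[$, and positive numbers $\ell,\eta,g_*,\varepsilon$ such that, with $a=(d+d_+)/2$ and $b=(d-d_+)/2$,*
$$F:=Q_0-2\ell Q_A-\eta hQ_C\ge\varepsilon\big(\|a\|^2+\|e-e_*b\|^2+\|g-g_*b\|^2\big).\tag{2.3}$$

*Proof.* By expanding in an orthonormal basis, we may assume $\mathcal H=\mathbb R$. In the variables $v=(a,b,\psi,e,g)$,
$$\begin{aligned}F={}&\sigma(a^2+b^2)+(4\nu-2\sigma)ab+h\psi^2+\kappa e^2+g^2/s-2(a+b)g\\&-2\ell(2\sigma b+2h\psi-g)(a-b+e)-4\eta h(b-\psi)(a+e+\psi).\end{aligned}$$

Suppose first that $\kappa\ge1$. Set $\beta=\sigma\kappa$, $K=\beta+h$, $M=K+h^2$, $R=\beta+2h^2$, and
$$e_*=\frac{\sigma h}M,\quad g_*=\frac{2\sigma K}M,\quad\ell=\frac{\sigma(\kappa+h)}{2R},\quad\eta=\frac{\beta}{2(\beta+2h)},\quad\nu=\frac{\sigma+g_*+\kappa e_*}2.\tag{2.4}$$
We have $1-e_*=R/M>0$, $1+e_*=(\beta+2h)/M$, and $\sigma(\kappa+h)=K-h^2$. Hence
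$$g_*=2\sigma-2he_*,\quad2\ell(1-e_*)=\frac{K-h^2}M,\quad2\eta(1+e_*)=\frac\beta M,\quad\frac{g_*}s=\frac{3K+h^2}{2M}.\tag{2.5}$$
At $v_*=(0,1,-e_*,e_*,g_*)$, the partial derivatives of $F/2$ are
$$\begin{aligned}
\partial_a&:\ 2\nu-\sigma-g_*-2\eta h(1+e_*),&\partial_b&:\ \sigma-g_*+2\sigma\ell(1-e_*),\\
\partial_\psi&:\ h\big(2\ell(1-e_*)-2\eta(1+e_*)-e_*\big),&\partial_e&:\ \kappa e_*-2\eta h(1+e_*),\\
\partial_g&:\ g_*/s-1-\ell(1-e_*).
\end{aligned}$$
They all vanish by (2.4) and (2.5). Thus $F(v)=F(v-bv_*)$, and (2.3) follows if $F$ is positive definite on the subspace $\{b=0\}$. On that subspace,
$$F=\sigma a^2+\kappa e^2+h(1+4\eta)\psi^2-4h(\ell-\eta)\psi(a+e)+g^2/s-2g\big((1-\ell)a-\ell e\big).$$
Completing the squares in $\psi$ and $g$ leaves
$$\sigma a^2+\kappa e^2-W(a+e)^2-s\big((1-\ell)a-\ell e\big)^2,\tag{2.6}$$
where
$$W=\frac{4h(\ell-\eta)^2}{1+4\eta}=\frac{\sigma^2h^3(3\beta+2h)}{R^2(\beta+2h)}.$$
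By the Cauchy–Schwarz inequality and $\Theta>1$, the two subtracted terms in (2.6) add up to at most
$$\Theta\Big[W\Big(\frac1\sigma+\frac1\kappa\Big)+(1-\ell)^2+\frac{\sigma\ell^2}\kappa\Big](\sigma a^2+\kappa e^2).$$
Since $1-1/\Theta=\sigma(\kappa+h)/(4K)$, it suffices to prove that
$$\frac{\sigma(\kappa+h)}{4K}+\Big(1+\frac\sigma\kappa\Big)\ell^2+W\Big(\frac1\sigma+\frac1\kappa\Big)<2\ell .$$
After multiplication by $2R/\ell$, this reads
$$\frac{R^2}K+\Big(\beta+\sigma+\frac{\sigma^2h}\kappa\Big)+\frac{4h^3}{\beta+2h}\cdot\frac{3\beta+2h}{\kappa+h}\cdot\frac{\sigma+\kappa}{\kappa}<4R.\tag{2.7}$$

We bound the three terms using $\beta\ge\sigma$ and $K\ge1$. The first is at most $(1+h)R$, because $R\le K+h\le(1+h)K$. The second is less than $(2+\sigma)\beta=(3-h)\beta$. Since $(3-2h)(\kappa+h)-(3\beta+2h)=h(\kappa+1-2h)\ge0$, the third is at most
$$\frac{4h^3(3-2h)(2-h)}{1+h}\le2h^2(3-h).$$
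The last inequality holds because
$$(3-h)(1+h)-2h(3-2h)(2-h)=3-10h+13h^2-4h^3\ge3-10h+9h^2>0 .$$
The three bounds add up to $(1+h)R+(3-h)R=4R$, which proves (2.7).

Now let $\kappa<1$, and mark with a subscript $1$ the objects obtained for $\kappa=1$. By (2.1), $1/s=\kappa/s_1+(1-\kappa)/\sigma$. Taking $\nu=\kappa\nu_1+(1-\kappa)\sigma$, $\ell=\kappa\ell_1$, and $\eta=\kappa\eta_1$, we get
$$F=\kappa F_1+(1-\kappa)\big((\sigma d-g)^2/\sigma+h\psi^2\big)\ge\kappa F_1 .$$
So (2.3) holds with the values of $e_*$ and $g_*$ for $\kappa=1$.

In both cases, take $d=1$, $d_+=\psi=e=0$, and $g=s$. Then $0\le F=\nu-s-\eta h$, so $\nu\ge s$. ∎

## 3 Main Problem and Algorithm

The problem is that of [5], with $\alpha$ the largest of the averagedness constants.

**Problem 3.1.** Let $A\colon\mathcal H\rightrightarrows\mathcal H$ and $B,D\colon\mathcal G\rightrightarrows\mathcal G$ be maximally monotone, with $D$ $\delta$-strongly monotone. Let $C\colon\mathcal H\to\mathcal H$ be $\mu$-cocoercive, where $\mu,\delta\in\,]0,+\infty[$. Let $L\colon\mathcal H\to\mathcal G$ be linear and bounded. Let $T_1,\dots,T_m\colon\mathcal H\to\mathcal H$ be $\alpha$-averaged, and put $S=\bigcap_{i=1}^m\operatorname{Fix}T_i$. Denote by $Z_0$ the set of zeros of the maximally monotone operator
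$$\boldsymbol M\colon(x,u)\mapsto(Ax+Cx+L^*u)\times(B^{-1}u+D^{-1}u-Lx).$$
Find a point of $Z=Z_0\cap(S\times\mathcal G)$, which is assumed nonempty.

Set $T_0=\mathrm{Id}$. Let $(\epsilon_k)_{k\ge1}$ be any $\{0,\dots,m\}$-valued process adapted to a filtration $(\mathcal X_k)_{k\ge0}$, and put $\pi_k^i=\mathbb P(\epsilon_k=i\mid\mathcal X_{k-1})$. We call the process *recurrent* if
$$\sum_{k\ge1}\pi_k^i=+\infty\quad\text{a.s., for every }i\in\{1,\dots,m\}.$$
By Lemma 2.1, this means that almost surely each of $T_1,\dots,T_m$ is drawn infinitely often.

**Theorem 3.2.** *In the setting of Problem 3.1, let $\tau\in\,]0,2\mu[$ and $\gamma\in\,]0,2\delta[$ satisfy*
$$\|L\|^2\le\Theta\Big(\frac{1-\alpha}\alpha,\frac\tau{2\mu}\Big)\Big(\frac1\gamma-\frac1{2\delta}\Big)\Big(\frac1\tau-\frac1{2\mu}\Big).\tag{3.1}$$
*Given $x^0=\bar x^0\in\mathcal H$ and $u^0\in\mathcal G$, iterate*
$$(\forall k\in\mathbb N)\quad\left\lfloor\begin{array}{l}
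u^{k+1}=J_{\gamma B^{-1}}\big(u^k+\gamma(L\bar x^k-D^{-1}u^k)\big)\\
p^{k+1}=J_{\tau A}\big(x^k-\tau(L^*u^{k+1}+Cx^k)\big)\\
x^{k+1}=T_{\epsilon_{k+1}}p^{k+1}\\
\bar x^{k+1}=x^{k+1}+p^{k+1}-x^k .
\end{array}\right.\tag{3.2}$$
*Assume one of the following.*

(i) *$Z_0\subset S\times\mathcal G$.*

(ii) *The process is recurrent, and $\mathcal H$ and $\mathcal G$ are finite-dimensional.*

(iii) *The process is recurrent, and there exist an integer $N\ge1$ and $\Lambda>0$ such that, for all $k\ge1$ and $1\le i<j\le m$,*
$$\pi_k^j\le\Lambda\,\mathbb P\big(i\in\{\epsilon_k,\dots,\epsilon_{k+N-1}\}\mid\mathcal X_{k-1}\big)\quad\text{a.s.}\tag{3.3}$$

*Then, almost surely, $(x^k,u^k)$ converges weakly to a $Z$-valued random variable.*

*Proof.* In the variables $x/\sqrt\tau$ and $u/\sqrt\gamma$, iteration (3.2) has unit step sizes and the data become
$$\sqrt\tau A(\sqrt\tau\,\cdot),\quad\sqrt\tau C(\sqrt\tau\,\cdot),\quad\sqrt\gamma B^{-1}(\sqrt\gamma\,\cdot),\quad\sqrt\gamma D^{-1}(\sqrt\gamma\,\cdot),\quad\sqrt{\tau\gamma}\,L,\quad T_i(\sqrt\tau\,\cdot)/\sqrt\tau .$$
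The constants $\mu,\delta,\alpha$ become $\mu/\tau,\delta/\gamma,\alpha$. We may therefore assume $\tau=\gamma=1$. Put
$$h=\frac1{2\mu},\quad\tilde h=\frac1{2\delta},\quad\sigma=1-h,\quad\tilde\sigma=1-\tilde h,\quad s=\sigma\Theta(\kappa,h).$$
Then (3.1) reads $\|L\|^2\le s\tilde\sigma$. Fix the constants given by Lemma 2.2. Steps 1 to 3 concern a single realization of $(\epsilon_k)$.

*Step 1: a Lyapunov inequality.* If $(x,u)$ and $(x',u')$ lie in $Z_0$, monotonicity gives $0\ge\langle Cx-Cx',x-x'\rangle\ge\mu\|Cx-Cx'\|^2$. So $Cx$ takes a single value $\hat c$ on $Z_0$. For $k\ge1$, set $z^k=(p^k,u^k)$ and
$$d^k=p^k-x^{k-1},\quad e^k=x^k-p^k,\quad f^k=d^k+\frac{Cx^{k-1}-\hat c}h,\quad w^k=u^{k+1}-u^k,\quad g^k=L^*w^k .$$
By (3.2),
$$-d^k-Cx^{k-1}-L^*u^k\in Ap^k,\qquad-w^k-D^{-1}u^k+L(x^k+d^k)\in B^{-1}u^{k+1}.\tag{3.4}$$
For $y=(\hat x,\hat u)\in Z_0$, define
$$V_k(y)=\|z^k-y\|^2+2\langle Ld^k,u^k-\hat u\rangle+\nu\|d^k\|^2+\tfrac h2\|f^k\|^2 .$$
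Since $\|L\|^2<s\le\nu$, there is $c_0>0$ such that
$$V_k(y)\ge c_0\big(\|z^k-y\|^2+\|d^k\|^2\big).\tag{3.5}$$

We have $Cx^k-\hat c=h(f^{k+1}-d^{k+1})$, so cocoercivity yields
$$2\langle Cx^k-\hat c,p^{k+1}-\hat x\rangle\ge\frac{\|Cx^k-\hat c\|^2}h+2\langle Cx^k-\hat c,d^{k+1}\rangle=h\|f^{k+1}\|^2-h\|d^{k+1}\|^2 .$$
In the same way, $2\langle D^{-1}u^k-D^{-1}\hat u,u^{k+1}-\hat u\rangle\ge-\tilde h\|w^k\|^2$. Together with (3.4) and the monotonicity of $A$ and $B^{-1}$, these estimates give
$$\begin{aligned}
\|x^k-\hat x\|^2-\|p^{k+1}-\hat x\|^2&\ge\sigma\|d^{k+1}\|^2+h\|f^{k+1}\|^2+2\langle L(p^{k+1}-\hat x),u^{k+1}-\hat u\rangle,\\
\|u^k-\hat u\|^2-\|u^{k+1}-\hat u\|^2&\ge\tilde\sigma\|w^k\|^2-2\langle L(x^k+d^k-\hat x),u^{k+1}-\hat u\rangle .
\end{aligned}$$
If $T_{\epsilon_k}\hat x=\hat x$, we also have
$$\|p^k-\hat x\|^2-\|x^k-\hat x\|^2\ge\kappa\|e^k\|^2.\tag{3.6}$$
Add these three inequalities. The terms containing $L$ sum to
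$$2\langle Ld^{k+1},u^{k+1}-\hat u\rangle-2\langle Ld^k,u^k-\hat u\rangle-2\langle d^k,g^k\rangle,$$
and therefore
$$\begin{aligned}V_k(y)-V_{k+1}(y)\ge{}&\nu\|d^k\|^2+(\sigma-\nu)\|d^{k+1}\|^2+\tfrac h2\big(\|f^k\|^2+\|f^{k+1}\|^2\big)\\&+\kappa\|e^k\|^2+\tilde\sigma\|w^k\|^2-2\langle d^k,g^k\rangle .\end{aligned}$$

Set $\psi^k=(f^k-f^{k+1})/2$. Let $Q_0^k,Q_A^k,Q_C^k,F^k$ be the values of the forms (2.2) and (2.3) at $(d^k,d^{k+1},\psi^k,e^k,g^k)$. Since $2\|\psi^k\|^2\le\|f^k\|^2+\|f^{k+1}\|^2$, the last right-hand side is at least $Q_0^k+\rho_k$, where
$$\rho_k=\tilde\sigma\|w^k\|^2-\|g^k\|^2/s\ge0 .$$

The element of $Ap^k$ in (3.4) equals $-\sigma d^k-hf^k-\hat c-L^*u^k$, and $p^{k+1}-p^k=d^{k+1}+e^k$. Thus the monotonicity of $A$ gives $Q_A^k\ge0$. Next, $\mathrm{Id}-C/h$ is nonexpansive and maps $x^{k-1}$ to $p^k-f^k-\hat c/h$, while $x^k-x^{k-1}=d^k+e^k$. This gives $Q_C^k\ge0$. Consequently $Q_0^k\ge F^k\ge0$, and
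$$y=(\hat x,\hat u)\in Z_0,\quad T_{\epsilon_k}\hat x=\hat x\quad\Longrightarrow\quad V_{k+1}(y)+F^k+\rho_k\le V_k(y).\tag{3.7}$$

*Step 2: the increments vanish.* Take $y=(\hat x,\hat u)\in Z$, so that (3.6) and (3.7) hold for every $k\ge1$. Then $V_k(y)$ converges, $F^k\to0$, and $\rho_k\to0$. By (3.5) and (3.6), the sequences $(z^k)$, $(d^k)$, and $(e^k)$ are bounded. Lemma 2.2 yields
$$d^k+d^{k+1}\to0,\qquad e^k-e_*d^k\to0,\qquad g^k-g_*d^k\to0,$$
and hence $e^k+e^{k+1}\to0$.

It remains to exclude an oscillation of period two. Inequality (3.6) implies $\langle e^k,p^k-\hat x\rangle\le0$. Adding this for $k$ and $k+1$, we obtain
$$0\ge\langle e^k+e^{k+1},p^{k+1}-\hat x\rangle-\langle e^k,d^{k+1}+e^k\rangle=e_*(1-e_*)\|d^k\|^2+o(1).$$
As $0<e_*<1$, it follows that $d^k\to0$. Then $e^k\to0$ and $g^k\to0$, and $\rho_k\to0$ gives $w^k\to0$. In particular, $p^{k+1}-p^k\to0$.

By (3.4), the set $\boldsymbol Mz^{k+1}$ contains
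$$\big(Cp^{k+1}-Cx^k-d^{k+1},\;D^{-1}u^{k+1}-D^{-1}u^k-w^k+L(d^k-d^{k+1})\big),$$
which tends to $0$. So every weak cluster point of $(z^k)$ belongs to $Z_0$. Since $x^k-p^k\to0$, it suffices to prove that $(z^k)$ converges weakly to a point of $Z$. The limit is then measurable by separability.

*Step 3: comparison of cluster points.* We claim the following.

> **(P)** Let $y=(\hat x,\hat u)\in Z_0$, $\bar y\in Z$, and $t_n\ge k_n\to\infty$. Suppose that $z^{k_n}\rightharpoonup y$, that $z^{t_n}\rightharpoonup\bar y$, and that $T_{\epsilon_k}\hat x=\hat x$ whenever $k_n\le k<t_n$. Then $y=\bar y$.

Indeed, since $d^k\to0$,
$$\Delta_k:=V_k(y)-V_k(\bar y)=\|y-\bar y\|^2-2\langle z^k-\bar y,y-\bar y\rangle+o(1).$$
By (3.7) and the convergence of $V_k(\bar y)$, we have $\Delta_{t_n}\le\Delta_{k_n}+o(1)$. In the limit, $\|y-\bar y\|^2\le-\|y-\bar y\|^2$, which proves (P).

In particular, $(z^k)$ has at most one weak cluster point in $Z$. This settles case (i), where $Z=Z_0$.

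*Step 4: case (ii).* Fix a realization in which every $i\ge1$ is drawn infinitely often, and let $z^{k_n}\to y=(\hat x,\hat u)\in Z_0$. Then $x^{k_n-1}\to\hat x$, so $f^{k_n}\to0$ and $V_{k_n}(y)\to0$.

Suppose that $\hat x\notin S$, and let $t_n$ be the first $k\ge k_n$ with $T_{\epsilon_k}\hat x\ne\hat x$. By (3.7), $V_{t_n}(y)\le V_{k_n}(y)$, so $p^{t_n}\to\hat x$ by (3.5). Along a subsequence, $\epsilon_{t_n}$ is a fixed index $i$. Then $T_i\hat x-\hat x=\lim e^{t_n}=0$, a contradiction. Hence all cluster points lie in $Z$, and Step 3 gives convergence.

*Step 5: case (iii).* Fix $1\le i<j\le m$ and a rational $\theta>0$. Since $p^k$ is $\mathcal X_{k-1}$-measurable,
$$G_k=\{\|T_ip^k-p^k\|>\theta\}\in\mathcal X_{k-1},\qquad E_k=\{i\in\{\epsilon_k,\dots,\epsilon_{k+N-1}\}\}\in\mathcal X_{k+N-1}.$$
If $\epsilon_l=i$ and $k\le l<k+N$, then $\|T_ip^k-p^k\|\le\|e^l\|+2\|p^l-p^k\|$. By Step 2, only finitely many of the events $G_k\cap E_k$ occur.

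For each $r\in\{1,\dots,N\}$, apply Lemma 2.1 to these events along $k=r+nN$, with the filtration $(\mathcal X_{r+nN-1})_{n\ge0}$. Summing over $r$ and using (3.3), we get
$$\sum_k\mathbf 1_{G_k}\pi_k^j\le\Lambda\sum_k\mathbf 1_{G_k}\mathbb P(E_k\mid\mathcal X_{k-1})<+\infty\quad\text{a.s.}$$
By Lemma 2.1 again, almost surely only finitely many of the events $G_k\cap\{\epsilon_k=j\}$ occur. The same is true for $j=i$, because $e^k\to0$.

For $0\le j\le m$, put $\mathbb K_j=\{k\ge1:\epsilon_k\ge j\}$. Outside one null set, all these sets are infinite, and $T_ip^k-p^k\to0$ along $\mathbb K_j$ whenever $i\le j$. Fix such a realization. Every weak cluster point of $(z^k)_{k\in\mathbb K_j}$ then lies in $Z_0$, and its first component is fixed by $T_0,\dots,T_j$.

For $j=m$ these cluster points lie in $Z$. By Step 3, $z^k\rightharpoonup\bar y$ along $\mathbb K_m$ for some $\bar y\in Z$. We now argue by downward induction. Assume that $z^k\rightharpoonup\bar y$ along $\mathbb K_{j+1}$, and let $z^{k_n}\rightharpoonup y$ be a subsequence with $k_n\in\mathbb K_j$. Let $t_n$ be the first element of $\mathbb K_{j+1}$ with $t_n\ge k_n$. For $k_n\le k<t_n$ we have $\epsilon_k\le j$, so $T_{\epsilon_k}$ fixes the first component of $y$. Property (P) gives $y=\bar y$, and thus $z^k\rightharpoonup\bar y$ along $\mathbb K_j$. The case $j=0$ is the desired conclusion. ∎

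**Remark 3.3.** We describe some situations covered by the theorem.

1. *The theorem of [5].* Condition (1.1) implies (3.1), since $\Theta>1$. The first case of that theorem is (i). Its window hypothesis implies recurrence, and makes the conditional probability in (3.3) at least $\zeta$. So (iii) holds with $\Lambda=1/\zeta$.

2. *Dependent activations.* Condition (iii) holds for every irreducible Markov chain on $\{0,\dots,m\}$, with $N=m+1$. It also holds when the operators are swept in an order chosen anew before each pass, even as a function of the iterates, with $N=2m-1$.

3. *Sparse activations.* Condition (iii) holds with $N=1$ when $\pi_k^i=c_ik^{-a_i}$, where $c_i>0$ and $0\le a_1\le\dots\le a_m\le1$. If all $a_i=1$, the expected number of activations in the first $k$ iterations is $O(\log k)$. One may also draw uniformly from $\{1,\dots,m\}$ on an arbitrarily sparse infinite set of iterations, and apply $T_0$ otherwise.

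4. *Necessity of recurrence.* Take $A=C=0$, $B=0$, $T_i=(1-\alpha)\mathrm{Id}$, and $T_j=\mathrm{Id}$ for $j\neq i$. Then $S=\{0\}$ and $x^k=(1-\alpha)^{n_k}x^0$, where $n_k$ counts the draws of $i$. For $x^0\ne0$, convergence to $S$ forces $n_k\to\infty$. Hence, in finite dimension or under (3.3), a process yields convergence for all problems satisfying (3.1) if and only if it is recurrent.

5. *Projections and resolvents.* For $\alpha=1/2$, the factor in (3.1) is $4/(3+(\tau/2\mu)^2)$. It is at least $16/13$ whenever $\tau\le\mu$.

## 4 Optimality of the step-size condition

In this section we build problems on which (3.2) cycles. The change of variables in the proof of Theorem 3.2 is reversible, so all constructions use $\tau=\gamma=1$ and the notation of that proof.

### 4.1 A family of periodic orbits

Let $\lambda>0$ and $t=\lambda^2/\tilde\sigma$. Either take $\mathbb F=\mathbb R$, $\omega=-1$, and $m=2$, or take $\mathbb F=\mathbb C$ and a nonreal root of unity $\omega$ of order $m$. Let $\mathcal H=\mathcal G=\mathbb F\times\mathbb R$, viewed as a real Euclidean space, and let $L=\lambda\,\mathrm{Id}$. Given $e\in\mathbb F$ and $g>0$, put
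$$\chi=\frac{\omega+e}{\omega-1},\qquad q=g\operatorname{Re}\frac{\chi+e+1-g/t}{1-\omega},\qquad r=2\operatorname{Re}(\bar e\chi)+(1+\kappa)|e|^2 .$$
Suppose that
$$2q>r\ge0.\tag{4.1}$$
Choosing first the product $\xi\theta$ and then $\theta$ small, we find $\xi,\theta>0$ such that
$$r+(1+\kappa)\theta^2\le2\xi\theta<2q.\tag{4.2}$$
For $k\in\mathbb Z$, define
$$p^k=(\omega^k\chi,\xi),\qquad e^k=(\omega^ke,-\theta),\qquad x^k=p^k+e^k,\qquad u^k=\frac1\lambda\Big(\frac{\omega^kg}{\omega-1},-\theta\Big).$$
Then $d^k=(\omega^k,\theta)$ and $w^k=(\omega^kg/\lambda,0)$. We choose operators that produce this orbit.

*Activation step.* For $1\le i\le m$, let
$$H_i=\{v:\langle v-p^i-e^i/(2\alpha),e^i\rangle\ge0\},\qquad T_i=\mathrm{Id}+2\alpha(P_{H_i}-\mathrm{Id}).$$
The operator $T_i$ is $\alpha$-averaged and $T_ip^i=x^i$. Moreover $0\in H_i$, because $1/\alpha=1+\kappa$ and (4.2) gives
$$2\langle p^i,e^i\rangle+(1+\kappa)\|e^i\|^2=r-2\xi\theta+(1+\kappa)\theta^2\le0 .$$
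We take $\epsilon_k\in\{1,\dots,m\}$ with $\epsilon_k\equiv k\pmod m$. This cyclic activation satisfies (ii) and (iii).

*Dual step.* Let $D^{-1}(v_1,v_2)=(\tilde h(1-\omega)\Pi v_1,0)$. Here $\Pi$ is the projector onto $[-g/\lambda,g/\lambda]$ if $\mathbb F=\mathbb R$, and $\Pi=\mathrm{Id}$ if $\mathbb F=\mathbb C$. In both cases $D^{-1}$ is $\delta$-cocoercive, $\mathrm{Id}-D^{-1}$ is surjective, and $D^{-1}u^k=-\tilde hw^k$. The second inclusion in (3.4) becomes $y^{k+1}\in B^{-1}u^{k+1}$, where
$$y^{k+1}=\lambda\big(\omega^k(\chi+e+1-g/t),\ \xi\big).$$
We have
$$\langle y^k,u^k\rangle=q-\xi\theta>0,\qquad\langle y^k-y^l,u^k-u^l\rangle=|\omega^k-\omega^l|^2q\ge0.\tag{4.3}$$
So there is a maximally monotone $B^{-1}$ whose graph contains $(0,0)$ and all the pairs $(u^k,y^k)$.

*Primal step.* We will choose linear operators $A$ and $C$ satisfying the first inclusion in (3.4), which reads
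$$Ap^k+Cx^{k-1}=\Big(-\omega^k\,\frac{\omega-1+g}{\omega-1},\,0\Big).\tag{4.4}$$
Then $(0,0)\in Z$.

*Initialization.* Choose $\tilde u^0$ with $(\mathrm{Id}-D^{-1})\tilde u^0=(\mathrm{Id}-D^{-1})u^0+\lambda d^0$. Started from $\bar x^0=x^0$ and $\tilde u^0$, iteration (3.2) generates $(x^k,u^k)$ for all $k\ge1$. Thus (4.1) and (4.4) yield a nonconstant periodic orbit.

### 4.2 Firmly nonexpansive operators

**Theorem 4.1.** *Let $\alpha\le1/2$, $\tau\in\,]0,2\mu[$, and $\gamma\in\,]0,2\delta[$. Let $\lambda>0$ be such that $\lambda^2$ exceeds the right-hand side of (3.1). There is an instance of Problem 3.1 with $\mathcal H=\mathcal G=\mathbb R^2$, $m=2$, $\|L\|=\lambda$, and $Z_0=Z=\{(0,0)\}$, on which (3.2) with alternating activations fails to converge from some starting point. In this instance $A,B,C,D$ are subdifferentials of convex functions. The operators $T_1,T_2$ are relaxed projections onto half-planes, and are projections when $\alpha=1/2$.*

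*Proof.* The hypothesis means $t>s$. Take $\mathbb F=\mathbb R$, and $e=e_*$, $g=g_*$ as in (2.4). Let $A=0$ and $C(v_1,v_2)=(2hv_1,0)$, which is $\mu$-cocoercive. The first component of $x^k$ is $(-1)^k(1+e_*)/2$. So (4.4) reduces to $h(1+e_*)=1-g_*/2$, which holds by (2.5). Furthermore,
$$r=e_*(1+\kappa e_*)=\frac{\sigma h(1+h)K}{M^2},$$
and
$$2q=g_*\Big(\frac{3+e_*}2-\frac{g_*}t\Big)>g_*\Big(\frac{3+e_*}2-\frac{g_*}s\Big)=\frac{2\sigma K}M\cdot\frac{h(1+h)}{2M}=r .$$
Hence (4.1) holds, and we obtain an orbit of period two.

The operators $A$, $C$, and $D^{-1}$ are gradients of convex functions. We may take $B^{-1}=\partial\varphi$, where
$$\varphi(v)=\max\{0,\ \langle y^1,v-u^1\rangle,\ \langle y^2,v-u^2\rangle\}.$$
Indeed, $\langle y^1,u^2-u^1\rangle=\langle y^2,u^1-u^2\rangle=-2q<0$, so $y^i\in\partial\varphi(u^i)$. By (4.3), $\varphi$ vanishes near $0$.

Finally, let $(x,u)\in Z_0$. Since $C$ is constant on $Z_0$, we have $Cx=0$, and hence $u=0$. Then $\lambda x\in\partial\varphi(0)=\{0\}$. ∎

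For $\alpha\le1/2$, condition (3.1) is therefore necessary and sufficient in each of the three cases of Theorem 3.2, even within convex optimization.

### 4.3 The case without a primal cocoercive term

**Theorem 4.2.** *Suppose that $C=0$, and let $\tau>0$ and $\gamma\in\,]0,2\delta[$. Set*
$$\Theta_0(\alpha)=\begin{cases}4/3,&\alpha\le2/3,\\[1mm]\dfrac{\alpha^2}{3\alpha^2-3\alpha+1},&\alpha>2/3.\end{cases}$$
*Theorem 3.2 remains true with (3.1) replaced by*
$$\tau\|L\|^2<\Theta_0(\alpha)\Big(\frac1\gamma-\frac1{2\delta}\Big).$$
*For every value of $\|L\|$ satisfying the opposite strict inequality, there is an instance with $C=0$ and $\dim\mathcal H=\dim\mathcal G\le3$ on which (3.2), with cyclic activations, fails to converge from some starting point.*

*Proof.* Note that $\Theta_0(\alpha)=1/(1-\kappa+\kappa^2)$ when $\kappa\le1/2$.

For convergence we may increase $\alpha$, so assume $\kappa\le1/2$. Repeat Step 1 of the proof of Theorem 3.2 with
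$$h=0,\quad\sigma=1,\quad f^k=0,\quad s=\Theta_0(\alpha),\quad\nu=1+\kappa,$$
omitting $Q_C$. We have $\nu/s=1+\kappa^3\ge1$, so (3.5) holds. Direct expansion gives
$$F:=Q_0-2\kappa Q_A=\kappa\|e-d+d_++g\|^2+\|d-(1-\kappa)g\|^2,$$
so (3.7) holds with this $F$. Since $\|L\|^2<s\tilde\sigma$, the limit $\rho_k\to0$ forces $w^k\to0$ and $g^k\to0$. Then $F^k\to0$ gives $d^k\to0$ and $e^k\to0$. The rest of the proof is unchanged.

Conversely, let $t>\Theta_0(\alpha)$ in Section 4.1. If $\kappa\ge1/2$, take $\mathbb F=\mathbb R$, $e=0$, $g=2$, and $A=0$. Then (4.4) holds, $r=0$, and $q=3/2-2/t>0$. This is the oscillation behind the examples in [2, 15].

If $\kappa<1/2$, put $c=-\kappa/(1-\kappa)\in\,]-1,0[$ and $\omega=c+\mathrm i\sqrt{1-c^2}$. Increasing $\kappa$ only restricts the class of operators $T_i$. After an arbitrarily small increase, we may thus assume that $\omega$ is a root of unity, while still $\kappa<1/2$ and $1/t<1-\kappa+\kappa^2$.

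Take $e=c-\omega$, $g=1-c$, and $A(v_1,v_2)=(ev_1/c,0)$. Since $e$ is purely imaginary, $A$ is skew, hence maximally monotone. We have $\chi=c/(\omega-1)$, and (4.4) follows. Using $\operatorname{Re}\frac1{1-\omega}=\frac12$, $(\omega-1)^2=-2(1-c)\omega$, and $\kappa(1-c)=-c$, we find
$$r=c(1+c)+(1+\kappa)(1-c^2)=1-c^2,\qquad2q=2-c-g^2/t .$$
Therefore $2q-r=g^2(1-\kappa+\kappa^2-1/t)>0$, and (4.1) holds. ∎

We have $\Theta_0(\alpha)\to1$ as $\alpha\to1$, and $C=0$ is $\mu$-cocoercive for every $\mu$. Thus no absolute constant larger than $1$ can be inserted in (1.1), although for each fixed $\alpha$ and $\tau/\mu$ the bound can be enlarged.

## 5 Conclusions

We have enlarged the step-size region of the method in [5] for all values of the constants, and extended its convergence to dependent and vanishing activations. The region is exact for firmly nonexpansive operators, boundary included. When $C=0$, the threshold is exact for every averagedness constant.

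We have not determined the exact factor for $\alpha>1/2$ and $C\ne0$, nor the weakest condition that can replace (3.3) in infinite dimension. The latter question contains that of describing the orders in which products of projections onto convex sets converge weakly (see [4, 8]).
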